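\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trnorm}[1]{\lVert #1\rVert_{\mathrm{tr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\density}[1]{|#1\rangle\!\langle #1|}
\newcommand{\coh}[1]{|\mathrm{coh}(#1)\rangle}
\newcommand{\eqdef}{\coloneqq}

\title{\textbf{The Cost of Removing Padding from Quantum Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
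\maketitle

\begin{abstract}
A classical learner may discard an irrelevant feature of its data for free.
Nayak and Sinha showed that such a feature, which they call \emph{padding},
can rob a quantum learner of its advantage. They used very long pads to
separate proper from improper quantum PAC learning. This leaves a basic
question: how many quantum samples of a joint distribution does it take to
produce quantum samples of its marginal?

We answer the question for pads of every fixed length, and find a sharp
threshold. Suppose the data take $n$ values, and the pad takes $p$ values and
is arbitrarily correlated with the data. Every fidelity below
$4\sqrt p/(1+\sqrt p)^2$ is attainable with a number of samples independent
of~$n$. Every fidelity strictly between this value and~$1$ takes
$\Theta(n/\log^3 n)$ samples. For a pad of one bit, eleven samples give
fidelity $0.97$, while $0.971$ requires a number exponential in the length of
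the data. The cost cannot be amortized: $s$ samples of the marginal take
$\Theta(sn/\log^3 n)$ padded samples, however large $s$ is.

We prove the same dichotomy, with the exact threshold, for every irreversible
classical operation on a feature. In each case $o(n/\log^3 n)$ samples achieve
asymptotically no more than a linear filter applied to one sample at a time.
We also show that deterministic pads, the kind used by Nayak and Sinha, cost
$\Theta(s\min\{n,p\})$ samples to remove, and that one random bit of padding
raises the quantum sample complexity of a natural estimation problem from
$O(1)$ to $\Theta(n/\log^3 n)$.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Data are rarely used in the form in which they are collected. Before any
learning takes place, features are dropped, categories are merged, and noise
is added. In the classical theory of learning these steps need no comment.
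Processing a sample from one distribution gives a sample from the processed
distribution, and most reductions between learning problems rest on this fact.

Bshouty and Jackson~\cite{BJ99} extended the PAC model of
Valiant~\cite{Val84} by giving the learner \emph{quantum samples} of a
distribution~$D$, that is, copies of the state
$\ket{\psi_D}\eqdef\sum_j\sqrt{D(j)}\,\ket j$. These save at most a constant
factor in improper PAC learning~\cite{AW18}, but for other tasks they can be
much more useful than classical samples. An example is the Quantum Coupon
Collector problem of Arunachalam, Belovs, Childs, Kothari, Rosmanis, and
de~Wolf~\cite{ABCKRW20}, in which the logarithmic factor of the classical
problem disappears when few coupons are absent.

Nayak and Sinha~\cite{NS24} showed that this advantage is lost if each
coupon~$x$ carries an unknown \emph{pad} $f(x)$ from an exponentially large
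set. They deduced a separation between proper and improper quantum PAC
learning, and suggested that padding might carry other classical phenomena
over to the quantum setting. They also argued that the unused features in real
data play the role of pads. All of this depends on the learner being unable to
get rid of the pad. Tracing it out destroys coherence, and Nayak and Sinha
point out that uncomputing it calls for knowledge of~$f$. These observations
do not tell us what a learner can do with many samples at once.

We study this question directly. Let $D$ be an unknown distribution on
$[n]\times[p]$, and let $P$ be its marginal on~$[n]$. How many copies of
$\ket{\psi_D}$ are needed to produce $\ket{\psi_P}^{\otimes s}$ with a given
fidelity, in the worst case over~$D$? We allow any conditional distribution
for the pad, since an unused feature is seldom a function of the features that
are used.

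Removing an unwanted register is a long-standing concern in quantum
computation. Aharonov and Ta-Shma~\cite{AT07} showed that preparing quantum
samples of all efficiently samplable distributions would solve every problem
in Statistical Zero Knowledge. The corresponding query problem, Index Erasure,
was settled by Ambainis, Magnin, Roetteler, and Roland~\cite{AMRR11} and, in
its non-coherent form, by Lindzey and Rosmanis~\cite{LR20}.
Belovs~\cite{Bel19} separated state preparation oracles with and without an
extra register. The hard instances in these works have a large unwanted
register. As far as we know, no lower bound growing with~$n$ was known for
removing a register of constant size from quantum samples. Indeed, the task
looks easy. Projecting the pad onto the uniform superposition succeeds with
probability at least~$1/p$, and removes a deterministic pad exactly.

Our main result is that this projection is optimal until the learner has
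almost enough samples to learn $P$ outright.

\begin{theorem}
\label{thm-main}
Fix $p\ge2$ and $F\in(0,1)$, and let $F_p\eqdef 4\sqrt p/(1+\sqrt p)^2$. For
all sufficiently large~$n$ and all $s\ge1$, the number of quantum samples of a
distribution on $[n]\times[p]$ needed to produce $s$ quantum samples of its
marginal on $[n]$, with joint fidelity~$F$, is
\begin{itemize}
\item $O(1)$ when $F<F_p^{\,s}$, and
\item $\Theta(sn/\log^3n)$ when $F>F_p^{\,s}$.
\end{itemize}
The implied constants, and the bound on $n$, depend only on $p$ and~$F$.
\end{theorem}

For one bit the threshold is $F_2=12\sqrt2-16=0.97056\ldots$\,. On one side of
it the cost is constant, and on the other it is exponential in the number of
qubits in a sample. For comparison, measuring the samples and preparing the
state of the empirical marginal takes $O(sn)$ samples. The best collective
strategy saves a factor of order $\log^3n$ over this bound and no more, even
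when $s$ is far larger than~$n$.

Discarding a feature is only one way of processing it. Let $W$ be any
stochastic map from $[p]$ to $[q]$, and let $D^W$ be the distribution on
$[n]\times[q]$ obtained by applying $W$ to the second coordinate. Call $W$
\emph{reversible} if its output determines its input, i.e., if the
distributions $W(\cdot\,|\,y)$ have disjoint supports. On amplitudes, $W$ acts
as the map $G\colon\R_+^p\to\R_+^q$ given by
\begin{equation}
\label{eq-G}
G(\alpha)_z\eqdef\Big(\sum_{y\in[p]}W(z\,|\,y)\,\alpha_y^2\Big)^{1/2}.
\end{equation}
We measure the distance of $G$ from a linear map by
\begin{equation}
\label{eq-eta}
\eta(W)\eqdef\min_{A\in\R^{q\times p}}\;
  \max_{\phi\in\R_+^p,\ \norm\phi=1}\norm{G(\phi)-A\phi}\enspace.
\end{equation}

\begin{theorem}
\label{thm-general}
If $W$ is reversible, an isometry maps $\ket{\psi_D}$ to $\ket{\psi_{D^W}}$
for every~$D$. Otherwise $0<\eta(W)<1$, and Theorem~\ref{thm-main} holds for
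producing quantum samples of $D^W$, with $1-\eta(W)^2$ in place of $F_p$ and
with constants depending only on $W$ and~$F$.
\end{theorem}

Thus merging two categories, or flipping a binary feature with any fixed
probability in $(0,1)$, is exponentially expensive to do accurately. Mohan and
Tewari~\cite{MT23} note that classical reductions must be handled with care
when the examples are quantum. Theorem~\ref{thm-general} identifies exactly
which operations on a feature can be carried over as black boxes.

The deterministic pads of Nayak and Sinha behave differently. Their cost is
governed by their length.

\begin{theorem}
\label{thm-det}
Fix $F\in[0.94,1)$, and suppose that the pad is promised to be a function of
the first coordinate. For all sufficiently large $n$ and all $p,s\ge1$,
producing $s$ quantum samples of the marginal with fidelity $F$ takes
$\Theta(s\min\{n,p\})$ samples. The implied constants depend only on~$F$.
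\end{theorem}

In particular, a short deterministic pad changes the bounded-error sample
complexity of any task by at most a constant factor. One might hope that the
same is true of short random pads, with the learner working around a pad that
it cannot remove. This is not the case. Let
$B(P)\eqdef\sum_x\sqrt{P(x)/n}$ be the Hellinger affinity of $P$ with the
uniform distribution.

\begin{theorem}
\label{thm-est}
For every sufficiently small constant $\epsilon>0$, estimating $B(P)$ to
within $\epsilon$ with probability $2/3$ takes $O(1)$ quantum samples of~$P$.
Given instead quantum samples of an unknown distribution on $[n]\times[2]$
with marginal~$P$, it takes $\Theta(n/\log^3n)$ samples.
\end{theorem}

Since $O(n)$ classical samples suffice, a single bit of padding reduces an
exponential quantum advantage to at most a polylogarithmic one.

Both halves of Theorem~\ref{thm-general} come from one principle. Write the
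amplitudes of $\ket{\psi_D}$, scaled by the square root of the number $t$ of
samples, as $n$ blocks $\alpha_x\in\R_+^p$. Roughly speaking, a learner can
apply to each block a polynomial of degree about $\log n$ that is well behaved
on a region of diameter about $\sqrt{\log n}$, and it can do nothing more.
Near the corner of the orthant such a polynomial resolves lengths down to
$\sqrt{\log n}/\log^2n=\log^{-3/2}n$. Below this scale it is essentially
affine. A typical block has length $\sqrt{t/n}$, so the transition occurs at
$t\approx n/\log^3n$.

For the algorithm, we regard a Poisson number of samples as a coherent state.
This state is an eigenvector of every polynomial in the annihilation
operators. A weak interaction therefore copies the value of such a polynomial
into the amplitude of a fresh mode. For the lower bound, we use duality to
attach to each block a random vector that is uncorrelated with all polynomials
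of low degree, but is correlated with~$G$. Together these vectors form a
direction to which the output of any learner is almost orthogonal, while the
desired state has squared overlap almost $\eta(W)^2$ with it. It is this
direction that gives the exact threshold.

Several ingredients are borrowed. The duality between polynomial approximation
and moment matching underlies the classical $n/\log n$ bounds for estimating
entropy and similar quantities~\cite{VV17,JVHW15,WY16}, and the proof of
Theorem~\ref{thm-est} follows the lower bound method of Wu and
Yang~\cite{WY16}. The passage between copies and coherent states is standard
in quantum optics (see, e.g., Ref.~\cite{AL14}), and Naik~\cite{Naik26}
recently used it for lower bounds in property testing. Linear filters are a
form of quantum rejection sampling~\cite{ORR13}. Polynomial transformations of
amplitudes have been studied given copies of a state~\cite{HCSS23} and given a
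circuit that prepares it~\cite{GMF24}. The proof of Theorem~\ref{thm-det} is
modelled on the analysis of padded samples in Ref.~\cite{NS24}, and purifies
the pad as in the recording method of Zhandry~\cite{Zha19}.

We do not determine how the constants in Theorem~\ref{thm-main} depend on~$p$,
or what happens exactly at the threshold. For $p\ge n$ and $F\ge0.94$,
Theorem~\ref{thm-det} shows that the logarithmic saving is gone.

\paragraph{Organization of the paper.}
Section~\ref{sec-prelim} defines the conversion problem and reviews coherent
states. Section~\ref{sec-upper} presents the algorithms.
Section~\ref{sec-lower} contains the lower bounds and completes the proofs of
all four theorems. The facts about polynomials that we need are proved in
Appendix~\ref{app-poly}, and a Taylor estimate for coherent states in
Appendix~\ref{app-taylor}.

\section{Preliminaries}
\label{sec-prelim}

\paragraph{General notation.}
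We write $[n]\eqdef\{1,\dots,n\}$, $\R_+\eqdef[0,\infty)$, and
$L\eqdef\ln n$. The norm $\norm\cdot$ is the Euclidean norm for vectors and
the operator norm for matrices. A vector $\alpha\in\C^n\otimes\C^p$ consists
of \emph{blocks} $\alpha_1,\dots,\alpha_n\in\C^p$. For a multi-index $k$, the
symbols $k!$, $|k|$, and $\partial^k$ have their usual meaning.

\paragraph{Quantum information notation.}
The trace norm is $\trnorm\cdot$. We use the squared convention for fidelity,
so the fidelity of a state $\sigma$ with a pure state $\ket\psi$ is
$\bra\psi\sigma\ket\psi$. The \emph{infidelity} is one minus the fidelity. It
is subadditive over tensor products, and its square root is a metric that does
not increase under quantum channels. For non-zero vectors $\gamma$ and $v$,
projecting $v$ onto the line through $\gamma$ shows that
\begin{equation}
\label{eq-angle}
1-\frac{|\ip\gamma v|^2}{\norm\gamma^2\norm v^2}
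  \le\frac{\norm{\gamma-v}^2}{\norm v^2}\enspace.
\end{equation}

\paragraph{The conversion problem.}
Fix a stochastic map $W$ from $[p]$ to $[q]$, and let $\eta\eqdef\eta(W)$. A
\emph{converter} is a quantum channel $\Lambda$ from $t$ registers with state
space $\C^n\otimes\C^p$ to $s$ registers with state space $\C^n\otimes\C^q$.
The optimal worst-case fidelity is
\[
F_W(n,t,s)\eqdef\max_\Lambda\,\min_D\;
 \bra{\psi_{D^W}}^{\otimes s}\,
 \Lambda\big(\density{\psi_D}^{\otimes t}\big)\,
 \ket{\psi_{D^W}}^{\otimes s}\enspace.
\]
Removing a pad is the case $q=1$, where $G(\alpha)=\norm\alpha$. In general
$G$ is continuous, $\norm{G(\alpha)}=\norm\alpha$, and
$G(r\alpha)=rG(\alpha)$ for $r\ge0$. If $\ket{\psi_D}=\alpha/\norm\alpha$ for
a non-negative vector~$\alpha$, then $\ket{\psi_{D^W}}=v/\norm v$, where $v$
has blocks $v_x\eqdef G(\alpha_x)$.

\paragraph{Coherent states.}
See Ref.~\cite{WPG12} for background. The Fock space of $m$ \emph{modes} is
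the direct sum, over $N\ge0$, of the symmetric subspaces of
$(\C^m)^{\otimes N}$. For $\alpha\in\C^m$, define
\[
\coh\alpha\eqdef\e^{-\norm\alpha^2/2}\bigoplus_{N\ge0}
  \frac{\alpha^{\otimes N}}{\sqrt{N!}}\enspace,
\]
and let $\rho_\alpha$ be the corresponding density operator. We use the
following standard facts.
\begin{itemize}
\item[(C1)] The Fock space is the tensor product of the spaces of the single
modes, and $\coh\alpha=\bigotimes_j\coh{\alpha_j}$. The annihilation operator
$a_j$ of mode $j$ satisfies $a_j\coh\alpha=\alpha_j\coh\alpha$.
\item[(C2)] Measuring $N$ in $\coh\alpha$ gives a Poisson variable with mean
$\norm\alpha^2$ and leaves $N$ copies of $\alpha/\norm\alpha$. Conversely, a
Poisson number of such copies, with this mean, is the same state as
$\E_\theta\rho_{\e^{\ii\theta}\alpha}$ for a uniformly random angle~$\theta$.
\item[(C3)] For known $\theta$ and $\beta$, there are unitary operators that
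map $\rho_\alpha$ to $\rho_{\e^{\ii\theta}\alpha}$ (rotation) and to
$\rho_{\alpha+\beta}$ (displacement), for all~$\alpha$.
\item[(C4)] The heterodyne measurement of $\coh\alpha$ returns $\alpha+\xi$,
where $\xi$ is a standard complex Gaussian vector. For a unit vector~$r$, we
have $\Pr[\,|\ip r\xi|>R\,]=\e^{-R^2}$.
\end{itemize}

\paragraph{Tail bounds.}
A Poisson variable $N$ with mean $\mu$ satisfies
$\Pr[N\le\mu/2]\le\e^{-\mu/8}$ and $\Pr[N>2\mu]\le1/\mu$.

\section{Converting quantum samples}
\label{sec-upper}

In this section we give two converters. The first reaches any fidelity below
the threshold. The second reaches any fidelity below~$1$.

\subsection{Linear filters}

\begin{lemma}
\label{lem-filter}
We have $\eta<1$, and $\eta=0$ if and only if $W$ is reversible. For $q=1$, we
have $1-\eta^2=F_p$. For every $s$ and every $F<(1-\eta^2)^s$, there is a $t$
such that $F_W(n,t,s)\ge F$ for all~$n$.
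\end{lemma}

\begin{proof}
Let $A$ have all entries equal to $1/(pq)$. For a non-negative unit vector
$\phi$ we have $\ip{G(\phi)}{A\phi}\ge1/(pq)$ and $\norm{A\phi}^2\le1/(pq)$.
So $\eta^2\le1-1/(pq)$.

If $W$ is reversible, each sum in Eq.~\eqref{eq-G} has at most one non-zero
term, and $G$ is the restriction of a linear isometry. Otherwise some $z$ has
$W(z\,|\,y)>0$ and $W(z\,|\,y')>0$ with $y\ne y'$. For the standard basis
vectors we then have $G(e_y+e_{y'})_z<G(e_y)_z+G(e_{y'})_z$, so $\eta>0$.

For $q=1$, convexity and symmetry allow us to take all entries of $A$ in
Eq.~\eqref{eq-eta} equal to one number~$c$. The sum of the coordinates of
$\phi$ ranges over $[1,\sqrt p\,]$. So the best choice is $c=2/(1+\sqrt p)$,
which gives $\eta=(\sqrt p-1)/(\sqrt p+1)$ and $1-\eta^2=F_p$.

Finally, let $A$ attain the minimum in Eq.~\eqref{eq-eta}. Summing over
blocks gives $\norm{(\id\otimes A)\ket{\psi_D}-\ket{\psi_{D^W}}}\le\eta$.
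Apply to each sample a measurement in which the outcome ``success'' has Kraus
operator $\id\otimes A/\norm A$. This outcome has probability at least
$(1-\eta)^2/\norm A^2$, and by Eq.~\eqref{eq-angle} it leaves a state with
fidelity at least $1-\eta^2$. Output the first $s$ successes. The probability
that there are fewer than $s$ tends to $0$ as $t$ grows, uniformly in $n$
and~$D$.
\end{proof}

For $q=1$ the filter projects the pad onto the uniform superposition, and
succeeds with probability at least $1/p$. With $p=2$ and $s=1$, eleven samples
give fidelity at least $(1-2^{-11})F_2>0.97$.

\subsection{The algorithm}

The rest of Section~\ref{sec-upper} proves the following bound.

\begin{theorem}
\label{thm-upper}
For every $W$ there is a constant $C$ such that, for all sufficiently large
$n$ and all $t,s\ge1$,
\[
F_W(n,t,s)\ge1-\frac{Csn}{t\ln^3n}-\frac1n\enspace.
\]
\end{theorem}

It suffices to treat $q=1$. For a general $W$, we first apply the isometry
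$\ket y\mapsto\sum_z\sqrt{W(z\,|\,y)}\,\ket z\ket y$ to every sample. We then
regard $(x,z)$ as the data and $y$ as the pad, which replaces $n$ by~$nq$.

The algorithm has two ingredients. The first evaluates a polynomial on the
amplitudes of an unknown coherent state. For a polynomial $g$ in $p$ variables
and $\zeta\in\C^p$, let
\[
K(g,\zeta)\eqdef\sum_k\frac{|\partial^kg(\zeta)|^2}{k!}\enspace,
\]
where the sum is over all multi-indices. Note that
$|g(\zeta)|^2\le K(g,\zeta)$.

\begin{lemma}
\label{lem-eval}
For every polynomial $g$ there is a channel $\Gamma_g$ from $p$ modes to one
mode such that, for all $\zeta\in\C^p$, the state $\Gamma_g(\rho_\zeta)$ has
infidelity at most $4K(g,\zeta)^2$ with $\coh{g(\zeta)}$.
\end{lemma}

\begin{proof}
The operator $g(a_1,\dots,a_p)$ and its formal adjoint are defined on the span
of the coherent states, which is dense. So it has a closure~$\hat g$. Let
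$V\eqdef\ket0\otimes\id+\ket1\otimes\hat g$, where $\ket0$ and $\ket1$ are the
first two number states of a new mode. The operator
$Q\eqdef V^*V=\id+\hat g^*\hat g$ is self-adjoint and at least~$\id$. So
$V=UQ^{1/2}$ for an isometry~$U$. The channel applies $U$ and keeps the new
mode.

Write $\beta\eqdef g(\zeta)$, $K\eqdef K(g,\zeta)$, and
$c\eqdef(1+|\beta|^2)^{1/2}$. By (C1),
$V\coh\zeta=(\ket0+\beta\ket1)\otimes\coh\zeta$. Displacing $\coh\zeta$ to the
vacuum replaces $\hat g$ with $\sum_k\partial^kg(\zeta)\,a^k/k!$, and hence
$\norm{\hat g^*\coh\zeta}^2=K$. Since $|1-\sqrt r|\le|1-r|$ for $r\ge0$,
\begin{align*}
\norm{(U-V/c)\coh\zeta}
 &=\norm{(\id-Q^{1/2}/c)\coh\zeta}
  \le\norm{(\id-Q/c^2)\coh\zeta}\\
 &\le\norm{(\hat g^*\hat g-|\beta|^2)\coh\zeta}
  \le\norm{\hat g^*\hat g\coh\zeta}
  =|\beta|\sqrt K\le K\enspace.
\end{align*}
In the second line we used that $|\beta|^2$ is the expectation of
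$\hat g^*\hat g$ in $\coh\zeta$. The state $(\ket0+\beta\ket1)/c$ has fidelity
$(1+|\beta|^2)\e^{-|\beta|^2}\ge1-|\beta|^4\ge1-K^2$ with $\coh\beta$. The
triangle inequality completes the proof.
\end{proof}

If $g$ is scaled by a small factor~$\lambda$, the mean number of particles in
$\coh{g(\zeta)}$ scales as~$\lambda^2$, but the infidelity bound scales
as~$\lambda^4$. This lets us use polynomials with fairly large coefficients on
all $n$ blocks at once.

The second ingredient is a polynomial approximation to the norm. The error is
of order $1/d^2$, rather than $1/d$, because amplitudes are non-negative. The
proof is in Appendix~\ref{app-poly}.

\begin{lemma}
\label{lem-jackson}
There is a universal constant $C_0$ with the following property. For
$\ell\in\R_+^p$, $b>0$, and $d\ge1$, there is a polynomial $g_\ell$ of degree
at most $d$ in each variable such that, for all $\alpha\in\ell+[0,b]^p$,
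\[
\big|\,\norm\ell+g_\ell(\alpha)-\norm\alpha\,\big|\le\frac{C_0\,p\,b}{d^2}
\qquad\text{and}\qquad|g_\ell(\alpha)|\le b\sqrt p\enspace.
\]
\end{lemma}

We now describe the algorithm. Its parameters are
\[
\tau\eqdef\frac t4\,,\qquad R\eqdef2\sqrt L\,,\qquad b\eqdef11R\,,\qquad
d\eqdef\Big\lfloor\frac L{40p}\Big\rfloor\,,\qquad
\lambda\eqdef8\sqrt{\frac{sL}\tau}\enspace.
\]
Let $\alpha\eqdef\sqrt\tau\,\ket{\psi_D}$. Let $\mathcal R$ consist of the $np$
standard basis vectors and the uniform superposition of them.

\begin{enumerate}
\item Draw a Poisson variable $N$ with mean $2\tau$, and abort if $N>t$. Keep
$N$ samples, and append a qubit $(\ket0+\ket1)/\sqrt2$ to each. Up to the
event of aborting, (C1) and (C2) let us regard the result as two copies of
$\coh{\e^{\ii\theta}\alpha}$, with the same unknown angle~$\theta$.
\item Apply the heterodyne measurement to the first copy, and call the
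outcome~$\chi$. Choose $r\in\mathcal R$ to maximize $|\ip r\chi|$, and let
$\hat\theta$ be the argument of $\ip r\chi$. For each $x,y$, set
\[
\ell_{xy}\eqdef\max\big\{0,\
 \big\lfloor\operatorname{Re}(\e^{-\ii\hat\theta}\chi_{xy})-5R\big\rfloor\big\}
 \enspace.
\]
\item Rotate the second copy by $-\hat\theta$, to get $\coh{\alpha'}$ with
$\alpha'\eqdef\e^{\ii(\theta-\hat\theta)}\alpha$.
\item For each $x\in[n]$, let $g_x\eqdef g_{\ell_x}$. Apply
$\Gamma_{\lambda g_x}$ to the $p$ modes of block~$x$, and displace the
resulting mode by $\lambda\norm{\ell_x}$.
\item Measure the total number of particles in the $n$ new modes. Abort if it
is less than~$s$, and otherwise output $s$ of the particles.
\end{enumerate}
On aborting, the algorithm outputs an arbitrary state. Although we describe it
in Fock space, the whole procedure is a channel between the finite dimensional
spaces in the definition of a converter.

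\subsection{The analysis}

Let $X\eqdef sn/(tL^3)$. We may assume that $X$ is at most a small constant
depending on~$p$, since otherwise Theorem~\ref{thm-upper} is trivial for
large~$C$. In particular $\tau\ge n/L^3$. Implied constants below depend only
on~$p$, and $n$ is sufficiently large. Step~1 aborts with probability at most
$2/t\le X$, and from now on we fix~$\theta$.

\paragraph{The phase and the boxes.}
Write $\chi=\e^{\ii\theta}\alpha+\xi$. By (C4), except with probability
$(np+1)n^{-4}\le n^{-2}$, we have $|\ip r\xi|\le R$ for all $r\in\mathcal R$.
Fix such an outcome. Let $S\eqdef\max_{r\in\mathcal R}\ip r\alpha$. As
$\alpha$ is non-negative,
\[
S^2\ge\norm\alpha_\infty\cdot\frac{\norm\alpha_1}{\sqrt{np}}
   \ge\frac\tau{\sqrt{np}}\ge16R^2\enspace.
\]
The vector $r$ chosen in step~2 satisfies $\ip r\alpha\ge S-2R\ge S/2$.
Non-zero complex numbers satisfy
$\big|z/|z|-z'/|z'|\big|\le2|z-z'|/|z|$, so
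$|\e^{\ii\hat\theta}-\e^{\ii\theta}|\le4R/S$. Therefore
\begin{equation}
\label{eq-phase}
\norm{\alpha'-\alpha}_\infty\le4R
\qquad\text{and}\qquad
\norm{\alpha'-\alpha}\le4R\,(np)^{1/4}\enspace.
\end{equation}
It follows that $\operatorname{Re}(\e^{-\ii\hat\theta}\chi_{xy})$ is within
$5R$ of $\alpha_{xy}$. So $\alpha_x\in\ell_x+[0,b]^p$ for every~$x$.

\paragraph{The size of the polynomials.}
By the Bernstein growth inequality~\cite{DL93}, a polynomial of degree $d$
bounded by $M$ on $[-1,1]$ is bounded by $M(1+2|z|)^d$ at $z\in\C$. We rescale
the box to $[-1,1]^p$ and apply this to one variable at a time. For all
$\zeta\in\C^p$ with $\norm{\zeta-\alpha_x}_\infty\le2b$, we get
\[
|g_x(\zeta)|\le b\sqrt p\cdot11^{pd}\le M\eqdef b\sqrt p\;n^{0.06}\enspace.
\]
The Cauchy estimates then give $|\partial^kg_x(\zeta)|\le k!\,M\,b^{-|k|}$
whenever $\norm{\zeta-\alpha_x}_\infty\le b$. By Eq.~\eqref{eq-phase}, this
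covers the segment from $\alpha_x$ to~$\alpha'_x$. Only multi-indices with
entries at most $d\le b^2$ contribute, and for these $k!\le b^{2|k|}$. Hence
\begin{equation}
\label{eq-size}
K(g_x,\alpha'_x)\le(d+1)^pM^2\le n^{1/5}
\qquad\text{and}\qquad
|g_x(\alpha'_x)-g_x(\alpha_x)|\le n^{1/10}\,\norm{\alpha'_x-\alpha_x}\enspace.
\end{equation}

\paragraph{The output.}
Let $v_x\eqdef\norm{\alpha_x}$ and
$\gamma_x\eqdef\norm{\ell_x}+g_x(\alpha'_x)$, so that $\norm v^2=\tau$ and
$v/\norm v=\ket{\psi_P}$. By Lemma~\ref{lem-jackson} and
Eqs.~\eqref{eq-phase} and~\eqref{eq-size},
\[
\norm{\gamma-v}\le\sqrt n\cdot\frac{C_0\,p\,b}{d^2}+n^{1/10}\cdot4R\,(np)^{1/4}
 =O\big(\sqrt{n/L^3}\,\big)\enspace.
\]
By Eq.~\eqref{eq-angle}, the state $(\gamma/\norm\gamma)^{\otimes s}$ has
infidelity $O(X)$ with $\ket{\psi_P}^{\otimes s}$. As $X$ is small, we also
have $\norm\gamma\ge\sqrt\tau/2$.

Next, $\lambda^2=256XL^4/n$. By Lemma~\ref{lem-eval} and Eq.~\eqref{eq-size},
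the product state after step~4 has infidelity at most
\[
4n\,\big(\lambda^2n^{1/5}\big)^2=O\big(X^2L^8n^{-3/5}\big)=O(X)
\]
with $\coh{\lambda\gamma}$. Finally, $\norm{\lambda\gamma}^2\ge16sL$. So by
(C2), step~5 turns $\coh{\lambda\gamma}$ into
$(\gamma/\norm\gamma)^{\otimes s}$ except with probability~$n^{-2}$. By the
triangle inequality, the output has infidelity $O(X+n^{-2})$. Adding the
probabilities of the two events we excluded proves
Theorem~\ref{thm-upper}.\qed

\section{Limits on conversion}
\label{sec-lower}

In this section we show that both converters are optimal. We construct the
hard instances in Section~\ref{sec-ensemble}, and use them in
Section~\ref{sec-fidelity} to prove the following theorem. The last two
subsections prove Theorems~\ref{thm-est} and~\ref{thm-det}.

\begin{theorem}
\label{thm-lower}
Let $W$ be irreversible and let $\delta\in(0,1)$. There is a constant $c>0$
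such that, for all sufficiently large $n$ and all $t,s\ge1$,
\[
F_W(n,t,s)\le
 \Big(1-(1-\delta)\,\eta^2\min\Big\{1,\frac{cn}{t\ln^3n}\Big\}\Big)^{s}
 +n^{-1/3}\enspace.
\]
\end{theorem}

\subsection{A hard ensemble}
\label{sec-ensemble}

In this subsection $\alpha$ denotes a single block. We now set
\[
d\eqdef\lceil L\rceil\,,\qquad b\eqdef\frac{\sqrt d}{50}\,,\qquad
u\eqdef\frac b{d^2}=\Theta(L^{-3/2})\,,\qquad
\mathcal K\eqdef\{\alpha\in\R_+^p:\norm\alpha\le b\}\enspace.
\]
On $\mathcal K$, a coherent state is essentially a polynomial of degree~$d$ in
its amplitudes.

\begin{lemma}
\label{lem-taylor}
There is a polynomial $\tilde\rho_\alpha$ in $\alpha$, of total degree at most
$d$ and with operators as coefficients, such that
$\trnorm{\rho_\alpha-\tilde\rho_\alpha}\le n^{-2}$ for all
$\alpha\in\mathcal K$.
\end{lemma}

Let $\mathcal P$ be the space of polynomial maps $\R^p\to\R^q$ of total degree
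at most~$d$. For a continuous weight $\omega\colon\mathcal K\to(0,\infty)$,
define
\[
\kappa(\omega)\eqdef\inf_{g\in\mathcal P}\,\max_{\alpha\in\mathcal K}
  \frac{\norm{G(\alpha)-g(\alpha)}}{\omega(\alpha)}\enspace.
\]
The next lemma says that well below the scale~$u$, polynomials approximate $G$
hardly better than linear maps do.

\begin{lemma}
\label{lem-inapprox}
There is a universal constant $C_1\ge2$ such that the following hold.
\begin{enumerate}
\item If $0<\zeta\le1/4$ and
$\omega(\alpha)=(\zeta^4u^2+\norm\alpha^2)^{1/2}$, then
$\kappa(\omega)\ge\eta-(C_1+2)\zeta$.
\item If $\omega(\alpha)=u+\norm\alpha^2/u$, then
$\kappa(\omega)\ge\eta^2/(12C_1)$.
\end{enumerate}
\end{lemma}

We prove these two lemmas in Appendices~\ref{app-taylor} and~\ref{app-poly},
respectively. Duality turns the second into a distribution.

\begin{lemma}
\label{lem-dual}
For every weight $\omega$ there is a distribution $\nu$ on pairs $(\alpha,h)$,
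with $\alpha\in\mathcal K$ and $h$ a unit vector in~$\R^q$, such that
\[
\E_\nu\frac{\ip h{G(\alpha)}}{\omega(\alpha)}=\kappa(\omega)
\qquad\text{and}\qquad
\E_\nu\frac{\ip h{g(\alpha)}}{\omega(\alpha)}=0
\quad\text{for all }g\in\mathcal P\enspace.
\]
\end{lemma}

\begin{proof}
The pairs form a compact set, so the distributions on them form a weakly
compact convex set. By the minimax theorem,
\[
\kappa(\omega)
=\inf_g\max_\nu\E_\nu\frac{\ip h{G(\alpha)-g(\alpha)}}{\omega(\alpha)}
=\max_\nu\inf_g\E_\nu\frac{\ip h{G(\alpha)-g(\alpha)}}{\omega(\alpha)}\enspace.
\]
As $\mathcal P$ is a linear space, the last infimum is $-\infty$ unless $\nu$
satisfies the second condition. So a maximizer satisfies both.
\end{proof}

Take the first weight in Lemma~\ref{lem-inapprox}, with $\zeta$ a constant so
small that $\kappa\eqdef\kappa(\omega)\ge(1-\delta/4)\eta$. Let
$a\eqdef\zeta^2u$. Let $\mu$ be the distribution with density proportional to
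$\omega(\alpha)^{-2}$ with respect to~$\nu$, and let
$w\eqdef\omega(\alpha)h$. Then
\begin{equation}
\label{eq-w}
\norm w^2=\norm\alpha^2+a^2\le2b^2\,,\qquad
\E_\mu\ip w{G(\alpha)}=\kappa\,\E_\mu\norm w^2\,,\qquad
\E_\mu\ip w{g(\alpha)}=0\quad(g\in\mathcal P)\enspace.
\end{equation}
The last condition gives $\E_\mu[w_z\tilde\rho_\alpha]=0$ for every
$z\in[q]$. So by Lemma~\ref{lem-taylor},
\begin{equation}
\label{eq-delta}
\Delta_z\eqdef\E_\mu[w_z\rho_\alpha]
\qquad\text{satisfies}\qquad
\trnorm{\Delta_z}\le\sqrt2\,b\,n^{-2}\enspace.
\end{equation}

\subsection{The bound on fidelity}
\label{sec-fidelity}

Let $m\eqdef n-1$ and $H\eqdef\max\{2t,ma^2\}$. Draw
$(\alpha_1,w_1),\dots,(\alpha_m,w_m)$ independently from~$\mu$. We call these
blocks \emph{light}. The last block is \emph{heavy}, and is fixed as
$\alpha_n\eqdef(\sqrt H,0,\dots,0)$ with $w_n\eqdef0$. From here on, $\alpha$,
$w$, and $v$ denote the vectors with blocks $\alpha_x$, $w_x$, and
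$G(\alpha_x)$. Note that $\norm w^2\ge ma^2=\Omega(n/L^3)$ always holds. The
key point is that no channel can produce a state with much weight in the
direction of~$w$.

\begin{lemma}
\label{lem-witness}
For sufficiently large $n$, every channel $\Gamma$ from the $np$ modes to
$\C^n\otimes\C^q$ satisfies
\[
\E\,\bra w\Gamma(\rho_\alpha)\ket w\le3b^2\enspace.
\]
\end{lemma}

\begin{proof}
Expand the left side over pairs of blocks $x,x'\in[m]$. The diagonal blocks of
$\Gamma(\rho_\alpha)$ are positive semi-definite with total trace~$1$. So the
terms with $x=x'$ sum to at most $\max_x\norm{w_x}^2\le2b^2$.

For $x\ne x'$ and $z,z'\in[q]$, independence and (C1) give
\[
\E\big[w_{xz}w_{x'z'}\bra{x,z}\Gamma(\rho_\alpha)\ket{x',z'}\big]
 =\bra{x,z}\Gamma(\Delta_z\otimes\Delta_{z'}\otimes\bar\rho)\ket{x',z'}\enspace.
\]
Here $\Delta_z$ and $\Delta_{z'}$ act on blocks $x$ and~$x'$, and $\bar\rho$
is the average state of the other blocks. Channels do not increase the trace
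norm of Hermitian operators. So by Eq.~\eqref{eq-delta}, each such term has
magnitude at most $2b^2n^{-4}$. There are at most $n^2q^2$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Take an optimal converter. Given $\coh\alpha$, we measure the number of
particles and feed $t$ of them to the converter, if there are that many. Call
the output~$\sigma_\alpha$. As $\norm\alpha^2\ge H\ge2t$, for every $\alpha$
the fidelity of $\sigma_\alpha$ with the target $(v/\norm v)^{\otimes s}$ is
at least $F_W(n,t,s)-\e^{-H/8}$.

We distinguish $\sigma_\alpha$ from the target by a test that depends on~$w$.
First measure, in each of the $s$ registers, whether the block is light or
heavy. Then measure each light register with the projection onto~$w$, and call
a positive outcome a \emph{hit}. The test \emph{passes} if there is a hit
among the first $J\eqdef\lceil L^2\rceil$ light registers (or among all of
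them, if there are fewer).

Consider the procedure that prepares $\sigma_\alpha$, makes the first set of
measurements, and returns the $j$-th light register, or a heavy basis state if
there is none. This is a channel applied to~$\rho_\alpha$, and it does not
depend on~$w$. By Lemma~\ref{lem-witness} and the union bound over $j\le J$,
\begin{equation}
\label{eq-pass}
\E\,\Pr[\sigma_\alpha\text{ passes}]\le\frac{3b^2J}{ma^2}=O(L^6/n)\enspace.
\end{equation}

We turn to the target. Each of $\norm w^2$ and $\ip wv$ is a sum of $m$
independent terms of magnitude at most~$2b^2$. By the Chebyshev inequality,
both are within $n^{3/4}$ of their means, except with probability
$O(L^2/\sqrt n)$. By Eq.~\eqref{eq-w} the means are $\Omega(n/L^3)$, and
$\E\ip wv=\kappa\E\norm w^2$. Let $\eta_1\eqdef(1-\delta)\eta^2$. Since
$\kappa^2\ge(1-\delta/2)\eta^2$, outside the exceptional event we have
$\ip wv^2\ge\eta_1\norm w^4$ for large~$n$.

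Fix such $\alpha$ and~$w$, and let $Y\eqdef\sum_{x\le m}\norm{\alpha_x}^2$.
The registers of the target are independent. Each is light with probability
$Y/(Y+H)$, and is a hit with probability
\[
\frac{\ip wv^2}{\norm w^2\norm v^2}
 \ge\eta_1\,\frac{\norm w^2}{\norm v^2}
 =\eta_1\,\frac{Y+ma^2}{Y+H}
 \ge\eta_1\,\frac{ma^2}H\eqqcolon\pi_0\enspace.
\]
In particular, a light register is a hit with conditional probability at
least~$\eta_1$. The test fails only if there is no hit at all, or if there are
at least $J$ light registers and none of the first $J$ is a hit. So
\begin{equation}
\label{eq-fail}
\Pr[\text{the target fails}]\le(1-\pi_0)^s+(1-\eta_1)^J
  \le(1-\pi_0)^s+1/n\enspace.
\end{equation}

By the monotonicity of fidelity under the test, the fidelity of
$\sigma_\alpha$ with the target is at most
\[
\Big(\sqrt{\Pr[\sigma_\alpha\text{ passes}]}
   +\sqrt{\Pr[\text{the target fails}]}\Big)^2
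\le\Pr[\text{the target fails}]+3\sqrt{\Pr[\sigma_\alpha\text{ passes}]}\enspace.
\]
Taking expectations, and using Eqs.~\eqref{eq-pass} and~\eqref{eq-fail} and
the Jensen inequality, we get
$F_W(n,t,s)\le(1-\pi_0)^s+O(L^3/\sqrt n)$. The theorem follows, because
$ma^2/H=\min\{1,ma^2/(2t)\}$ and $ma^2=\Omega(n/L^3)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm-main} and~\ref{thm-general}]
The claims about reversible maps and about the value of~$\eta$ were shown in
the proof of Lemma~\ref{lem-filter}. Let $W$ be irreversible. Only finitely
many $s$ satisfy $F<(1-\eta^2)^s$, and Lemma~\ref{lem-filter} covers them. The
bound $O(sn/\log^3n)$ follows from Theorem~\ref{thm-upper}.

For the lower bound, let $s_0$ be the least integer with
$(1-\eta^2)^{s_0}<F$. Choose $\delta$ so that $(1-\eta_1)^{s_0}<F$, where
$\eta_1\eqdef(1-\delta)\eta^2$. If $s\ge s_0$ and $t\le c'sn/L^3$, then
Theorem~\ref{thm-lower} gives
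\[
F_W(n,t,s)\le\max\big\{(1-\eta_1)^{s_0},\ \e^{-\eta_1c/c'}\big\}+n^{-1/3}\enspace.
\]
This is less than $F$ when $c'$ is a small enough constant and $n$ is large.
\end{proof}

Theorems~\ref{thm-upper} and~\ref{thm-lower} also match in their dependence on
accuracy. For $\epsilon$ between $2n^{-1/3}$ and a small constant, fidelity
$1-\epsilon$ takes $\Theta\big(sn/(\epsilon\log^3n)\big)$ samples.

\subsection{Estimation under one bit of padding}

\begin{proof}[Proof of Theorem~\ref{thm-est}]
The projection of $\ket{\psi_P}$ onto the uniform superposition succeeds with
probability $B(P)^2$. So a constant number of unpadded samples give the
estimate with probability~$0.9$. By Theorem~\ref{thm-upper}, we can produce
them with fidelity $0.99$ from $O(n/\log^3n)$ padded samples.

For the lower bound, let $p=2$ and $q=1$, so that $h\in\{+1,-1\}$. Apply
Lemma~\ref{lem-dual} with the second weight in Lemma~\ref{lem-inapprox}. Then
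$\kappa\eqdef\kappa(\omega)$ is at least a universal constant $\kappa_0>0$.
Define measures $\mu_+$ and $\mu_-$ on $\mathcal K$ by
\[
\mu_\pm(Z)\eqdef\E_\nu\Big[\frac u{\omega(\alpha)}\,
  \mathbf 1[\alpha\in Z,\ h=\pm1]\Big]\enspace.
\]
Their moments agree up to degree~$d$. In particular they have the same mass,
which is at most $1$ since $\omega\ge u$. Add the same atom at $0$ to both, to
make them probability distributions. We then have
\[
\E_{\mu_+}\norm\alpha-\E_{\mu_-}\norm\alpha=\kappa u
\qquad\text{and}\qquad
M_2\eqdef\E_{\mu_+}\norm\alpha^2=\E_{\mu_-}\norm\alpha^2\le u^2\enspace,
\]
where the inequality uses $\omega(\alpha)\ge\norm\alpha^2/u$. Also
$M_2\ge(\E_{\mu_+}\norm\alpha)^2\ge\kappa_0^2u^2$.

Draw all $n$ blocks independently from~$\mu_+$, or all from~$\mu_-$. By the
Chebyshev inequality, with probability $1-o(1)$ we have
$\sum_x\norm{\alpha_x}^2=(1+o(1))\,nM_2$, and the corresponding marginal $P$
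satisfies
\[
B(P)=\frac{\sum_x\norm{\alpha_x}}{\sqrt{n\sum_x\norm{\alpha_x}^2}}
    =\frac{\E_{\mu_\pm}\norm{\alpha_1}}{\sqrt{M_2}}+o(1)\enspace.
\]
The two main terms differ by at least~$\kappa_0$. Suppose that
$\epsilon\le\kappa_0/4$ and that an estimator uses $t\le\kappa_0^2u^2n/4$
samples. By (C2), the coherent state supplies this many with probability
$1-o(1)$. So we could tell the two cases apart, given the coherent state, with
probability $2/3-o(1)$. However, by Lemma~\ref{lem-taylor} the average states
of one block in the two cases differ by at most $2n^{-2}$ in trace norm. The
average states of all $n$ blocks then differ by at most $2/n$, which is a
contradiction. Hence $t=\Omega(u^2n)=\Omega(n/\log^3n)$.
\end{proof}

\subsection{Deterministic pads}

\begin{proof}[Proof of Theorem~\ref{thm-det}]
Projecting a deterministic pad onto the uniform superposition $\ket+\in\C^p$
succeeds with probability $1/p$ and leaves exactly $\ket{\psi_P}$. So $O(sp)$
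samples suffice. Alternatively, let $\hat P$ be the empirical marginal of $t$
measured samples. Then
\[
\E\norm{\ket{\psi_{\hat P}}-\ket{\psi_P}}^2
 \le\sum_{x:P(x)>0}\frac{\E(\hat P(x)-P(x))^2}{P(x)}\le\frac nt\enspace.
\]
So $O(sn)$ samples suffice as well, whether or not the pad is deterministic.

For the lower bound, suppose that $t\le cs\min\{n,p\}$ for a small
constant~$c$. Let $k\eqdef\lfloor(n-1)/2\rfloor$. We use one heavy element
$\star$, and $2k$ light elements $(i,j)\in[k]\times\{0,1\}$. For uniformly
random $\beta\in\{0,1\}^k$ and $f\in[p]^k$, consider the padded sample
\[
\ket{\psi_{\beta,f}}\eqdef\sqrt{1-\frac1s}\;\ket\star\ket1
 +\frac1{\sqrt{sk}}\sum_{i\in[k]}\ket{i,\beta_i}\ket{f_i}\enspace.
\]
Let $\ket{w_i}\eqdef(\ket{i,0}-\ket{i,1})/\sqrt2$ and
$\ket w\eqdef k^{-1/2}\sum_i(-1)^{\beta_i}\ket{w_i}$. We use the test from
Section~\ref{sec-fidelity} with this $w$ and $J=1$. A register of the target
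is light with probability $1/s$, and is then a hit with probability $1/2$. So
the target passes with probability at least $(1-1/\e)/2>0.31$.

To analyse the converter, we purify the choice of~$f$, and consider
\[
\ket{\Psi_\beta}\eqdef p^{-k/2}\sum_f\ket{f_1}\cdots\ket{f_k}
  \otimes\ket{\psi_{\beta,f}}^{\otimes t}\enspace.
\]
For $T\subseteq[k]$, let $\Pi_T$ be the product of two commuting projections.
The first requires that the set of indices $i$ occurring in the $t$ samples be
exactly~$T$. The second requires that the $i$-th purifying register be
orthogonal to $\ket+$ for $i\in T$, and equal to $\ket+$ for $i\notin T$. Let
$\Pi\eqdef\sum_T\Pi_T$.

Measuring the samples in the standard basis commutes with~$\Pi$. It reveals at
most $t/s$ indices in expectation. It leaves the purifying registers of these
indices in basis states, and the others in~$\ket+$. Hence
$\norm{\Pi\ket{\Psi_\beta}}^2\ge1-t/(sp)\ge1/2$. Replacing $\ket{\Psi_\beta}$
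with its normalized projection changes every probability by at most
$\sqrt{t/(sp)}$.

After this replacement the state of the samples is a mixture over~$T$, since
the purifying registers determine~$T$. The vector $\Pi_T\ket{\Psi_\beta}$
depends only on the bits $\beta_i$ with $i\in T$, and its norm does not depend
on~$\beta$. Moreover $\E|T|\le2t/s$. Conditioned on $T$ and on these bits, the
output of the converter is fixed and the other bits are uniform. The
conditional expectation of $\density w$ has operator norm at most $(|T|+1)/k$.
So, on average over $\beta$ and~$f$, the output passes the test with
probability at most
\[
\sqrt{\frac t{sp}}+\frac{2t/s+1}k\le0.06\enspace,
\]
for small $c$ and large~$n$. For some $\beta$ and~$f$, the output is therefore
at trace distance at least $1/4$ from the target. Its fidelity is then at most
$15/16<0.94$.
\end{proof}

\appendix

\section{Polynomials on the orthant}
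\label{app-poly}

We use two classical facts~\cite{DL93}. First, for every $d\ge1$ there is an
even, non-negative trigonometric polynomial of degree at most~$d$, the Jackson
kernel, which is a probability density on $[-\pi,\pi]$ with second moment
$O(1/d^2)$. Second, the Markov brothers' inequality states that a polynomial
$f$ of degree $d$ on an interval of length $l$ satisfies
$\max|f'|\le(2d^2/l)\max|f|$.

\begin{proof}[Proof of Lemma~\ref{lem-jackson}]
Parametrize the box by $\alpha_y(\theta_y)\eqdef\ell_y+b\sin^2(\theta_y/2)$,
and let $\Phi(\theta)\eqdef\norm{\alpha(\theta)}-\norm\ell$. Then
$0\le\Phi\le b\sqrt p$, and $\Phi$ is even and $2\pi$-periodic in each
variable. The derivatives of the parametrization satisfy
$\dot\alpha_y^2\le b\,\alpha_y\le b\norm\alpha$ and $|\ddot\alpha_y|\le b/2$.

Suppose that $\ell\ne0$, so that $\Phi$ is smooth. The Hessian $N$ of the norm
at $\alpha$ has operator norm at most $1/\norm\alpha$. The Hessian of $\Phi$
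is
\[
\operatorname{diag}(\dot\alpha_y)\,N\operatorname{diag}(\dot\alpha_y)
 +\operatorname{diag}\big(\ddot\alpha_y\,\alpha_y/\norm\alpha\big)\enspace,
\]
which has operator norm at most $3b/2$. Hence
\[
|\Phi(\theta+h)+\Phi(\theta-h)-2\Phi(\theta)|\le\tfrac32\,b\norm h^2
\qquad\text{for all }\theta,h\in\R^p\enspace.
\]
By continuity this also holds for $\ell=0$.

Draw the coordinates of $h$ independently from the Jackson kernel. By the
symmetry of~$h$, the function $\E_h\Phi(\theta+h)$ is within $O(pb/d^2)$ of
$\Phi(\theta)$. It takes values in $[0,b\sqrt p\,]$. It is an even
trigonometric polynomial of degree at most $d$ in each~$\theta_y$. So it is a
polynomial of degree at most $d$ in each $\cos\theta_y$, and hence in
each~$\alpha_y$. We take this polynomial as~$g_\ell$.
\end{proof}

For Lemma~\ref{lem-inapprox} we need a weighted form of the Markov brothers'
inequality.

\begin{lemma}
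\label{lem-markov}
There is a universal constant $C_1\ge2$ such that every real polynomial $f$ of
degree at most $d$ with $|f(r)|\le(1+r)^2$ on $[0,d^2]$ satisfies
$|f''|\le C_1$ on $[0,1/4]$.
\end{lemma}

\begin{proof}
Let $T_d$ be the Chebyshev polynomial, and let
$Q(r)\eqdef\big(1-T_d(1-2r/d^2)\big)/(2r)$. This is a polynomial of degree
$d-1$. For $r=d^2\sin^2\theta$ it equals $\sin^2(d\theta)/(d^2\sin^2\theta)$.
So $Q(0)=1$, and $0\le Q(r)\le\min\{1,1/r\}\le2/(1+r)$ on $[0,d^2]$. Thus
$fQ^2$ has degree at most $3d$ and is bounded by $4$ on this interval. By the
Markov brothers' inequality, the first two derivatives of $fQ^2$ and of $Q$
are bounded there by universal constants. In particular $|Q'|\le2$, so
$Q\ge1/2$ on $[0,1/4]$. The claim follows on differentiating $f=(fQ^2)/Q^2$
twice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-inapprox}]
We may assume that $\eta>0$. Let $g\in\mathcal P$ satisfy
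$\norm{G-g}\le\kappa'\omega$ on~$\mathcal K$. We show that $\kappa'$ is at
least the stated bound, and may assume that $\kappa'\le1$. Both weights are at
most $u(1+\norm\alpha/u)^2$, and so is $\norm{G(\alpha)}$. So for unit vectors
$\phi\in\R_+^p$ and $h\in\R^q$, the polynomial
$f(r)\eqdef\ip h{g(ru\phi)}/(2u)$ satisfies the hypothesis of
Lemma~\ref{lem-markov}.

Let $A$ be the derivative of $g$ at~$0$. By the Taylor theorem, for
$0<\zeta\le1/4$,
\[
\norm{g(\zeta u\phi)-g(0)-\zeta uA\phi}\le C_1\zeta^2u\enspace.
\]
By Eq.~\eqref{eq-eta} we may choose $\phi$ with $\norm{G(\phi)-A\phi}\ge\eta$.
Since $G(0)=0$ and $G(\zeta u\phi)=\zeta uG(\phi)$, the triangle inequality
gives
\[
\eta\,\zeta u\le\kappa'\big(\omega(0)+\omega(\zeta u\phi)\big)+C_1\zeta^2u\enspace.
\]
For the first weight, $\omega(0)+\omega(\zeta u\phi)\le\zeta u+2\zeta^2u$, and
so $\kappa'\ge\eta-(C_1+2)\zeta$. For the second, this sum is at most~$3u$.
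Taking $\zeta\eqdef\eta/(2C_1)$ gives $\kappa'\ge\eta^2/(12C_1)$.
\end{proof}

\section{Taylor expansion of a coherent state}
\label{app-taylor}

\begin{proof}[Proof of Lemma~\ref{lem-taylor}]
Let $\tilde\rho_\alpha$ be the Taylor polynomial of degree $d$ of
$\alpha\mapsto\rho_\alpha$ at $0\in\R^p$. We bound the remainder along each
ray. For a real unit vector~$\phi$, we have $\coh{r\phi}=\e^{rZ}\coh0$, where
$Z\eqdef\sum_y\phi_y(a_y^*-a_y)$. The observable $\ii Z$ has the standard
normal distribution in the vacuum. So the $i$-th derivative of $\coh{r\phi}$
with respect to $r$ has squared norm $1\cdot3\cdots(2i-1)\le i^i$. By the
product rule, for all real~$r$,
\[
\Big\lVert\frac{\mathrm d^j}{\mathrm dr^j}\,\rho_{r\phi}\Big\rVert_{\mathrm{tr}}
 \le\sum_{i=0}^j\binom ji\,i^{i/2}(j-i)^{(j-i)/2}\le(2\sqrt j)^j\enspace.
\]
Take $j\eqdef d+1$. For $0\le r\le b=\sqrt d/50$, the remainder has trace norm
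at most
\[
\frac{(2b\sqrt j)^j}{j!}\le\Big(\frac{2\e b}{\sqrt j}\Big)^j
 \le\Big(\frac\e{25}\Big)^j\le\e^{-2j}\le n^{-2}\enspace.\qedhere
\]
\end{proof}

\end{document}
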